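# The Value of Counterfactual Observations in Bandit Online Optimization with Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bandit online optimization with an unknown switching cost, the Alternating Search algorithm of Shi, Tan and Li uses a counterfactual observation: the cost of reaching the current state from an earlier pivot state. We ask what this observation is worth, measuring regret against the best trajectory. Let the main and switching costs have Matérn smoothness $\alpha$ and $\beta$, with states in dimension $d$. We prove that one pivot observation per round gives minimax regret $\tilde\Theta(T^{1-\alpha/(2\alpha+d)}+T^{1-\beta/(2d)})$ for all $\alpha,\beta,d$, the same as one call per round to an unrestricted simulator. Without pivots this rate can be unattainable. The dimension $2d$ is replaced by a quantity between $2d+(\beta-12)_+$ and $2d+(\beta-4)_+$, and the latter is exact if the switching cost may have a known $C^2$ prior mean. The gap can approach $\sqrt T$ versus $T^{2/3}$. The main lower bound uses a smooth switching cost that forces every cheap trajectory to execute a program.

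## 1 INTRODUCTION

Many control and scheduling problems charge a decision-maker both for its state and for changing that state. Shi et al. [2023] studied the version in which the main cost $f$ and the switching cost $c$ are both black boxes. Values of $f$ are observed with noise, and values of $c$ are observed exactly.

Their two algorithms use different information. Greedy Search sees only the costs it pays, which we call *path feedback*. Alternating Search also sees what it would have paid to reach its current state from a previously visited state, which we call *pivot feedback*. They point out that this observation can be hard to obtain, and suggest getting it from a physical model or a simulator.

Can any algorithm really need it? The learner may move anywhere in one step, so it can reproduce a pivot observation in two rounds. Those rounds may be expensive, but an expensive transition seems unlikely to matter to a good trajectory. We show that the observation is nevertheless needed. The transitions that matter can each be cheap, while traveling from one of them to another is not.

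Our rates use the exponents

$$a=1-\frac{\alpha}{2\alpha+d},\qquad b_\kappa=1-\frac{\beta}{2d+(\beta-\kappa)_+},\qquad b_\infty=1-\frac{\beta}{2d}.$$

Here $T^a$ is the usual price of learning $f$, and $b_\infty\le b_{12}\le b_4$. We make three contributions.

- **With pivots.** Pivot Search has regret $\tilde O(T^a+T^{b_\infty})$. This is optimal for every Matérn class, even among algorithms that call a simulator in each round (Sections 4 and 6).
- **Without pivots.** Every algorithm has worst-case regret $\tilde\Omega(T^a+T^{b_{12}})$, so pivots can save a polynomial factor (Section 6).
- **The size of the saving.** Chained Search attains $\tilde O(T^a+T^{b_4})$ without pivots. This is optimal when $c$ may have a known $C^2$ prior mean, so the value of pivots is then determined for all parameters (Sections 5 and 6).

| Algorithm | Feedback | Total cost | Regret lower bound |
|---|---|---|---|
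| Greedy Search (Shi et al.) | Path | $\psi\,\mathrm{OPT}+\tilde O(T^{g(2d)})$ | N.A. |
| Alternating Search (Shi et al.) | Pivot | $\psi\,\mathrm{OPT}+\tilde O(T^{(1+g(d))/2})$ | N.A. |
| Pivot Search | Pivot | $\mathrm{OPT}+\tilde O(T^a+T^{b_\infty})$ | Matching |
| Chained Search | Path | $\mathrm{OPT}+\tilde O(T^a+T^{b_4})$ | Matching with a prior mean; $\tilde\Omega(T^a+T^{b_{12}})$ with zero mean |

Table 1: Summary of guarantees. The first two rows require a growth condition and a relaxed triangle inequality, which determine the ratio $\psi$ of each algorithm. There $g(d)$ is the regret exponent of IGP-UCB in dimension $d$. The last two rows require neither condition.

### 1.1 RELATED WORKS

#### 1.1.1 Online Optimization with Switching Cost

Most work following Lin et al. [2012] takes the switching cost as known. This includes the nonlinear costs of Pan et al. [2022] and the unknown hitting costs of Bhuyan et al. [2026]. For adversarial finite-armed bandits, Dekel et al. [2014] proved the $T^{2/3}$ rate, and Cheng et al. [2023] studied the value of extra loss observations. In our problem the costs do not change over time, and the extra observations concern the switching cost itself.

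Our problem is also a deterministic Markov decision process. Ortner [2010] treated finite processes by playing optimistic cycles, an idea that we use. Vakili and Olkhovskaya [2024] obtained sublinear regret for kernel-based average-reward problems with finitely many actions. We know of no earlier minimax rate for pivot feedback, or separation of it from path feedback.

#### 1.1.2 Bayesian Optimization

Without switching costs, the minimax regret is $\tilde\Theta(T^a)$ [Scarlett et al., 2017, Li and Scarlett, 2022]. Noise-free optimization was studied by Bull [2011] and Iwazaki [2025]. For $\beta<2d$, the term $T^{b_\infty}$ is the noise-free regret rate in dimension $2d$ when queries can be placed freely.

For a known movement cost, Folch et al. [2022] and Chen and Al Kontar [2024] order batches along short tours. For metric costs, the latter bound regret plus movement by $\tilde O(T^a+T^{1-1/d})$. Our tours must join pieces of cycles under a cost that is still being learned.

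## 2 PROBLEM FORMULATION

Let $\mathcal X=[0,1]^d$. We write $c(x,y)$ for the cost of moving **from $x$ to $y$**, reversing the argument order of Shi et al. Put $h(x,y)=f(y)+c(x,y)$. Starting at $x_0$, the learner chooses $x_1,\dots,x_T$, where $T$ is known. Its regret is

$$\mathrm{Reg}=\sum_{t=1}^T h(x_{t-1},x_t)-\mathrm{OPT},$$

where $\mathrm{OPT}$ is the least cost of $T$ moves from $x_0$. We compare three kinds of feedback.

- **Path:** the learner sees $f(x_t)+\varepsilon_t$ and $c(x_{t-1},x_t)$.
- **Pivot:** it also sees $c(v,x_t)$ for one previously visited $v$ of its choice.
- **Simulator:** it sees the path feedback and $c$ at one arbitrary pair of its choice.

**Assumption 1.** *The $\varepsilon_t$ are independent, centered and $R$-subGaussian, where $R>0$.*

Let $\|\cdot\|_\nu$ be the norm of the reproducing kernel Hilbert space (RKHS) of the Matérn kernel with smoothness $\nu>0$, a fixed length scale, and $k(x,x)=1$.

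**Assumption 2.** *We have $\|f\|_\alpha\le B$ on $\mathcal X$, and $c=c_0+c_1$ with $\|c_1\|_\beta\le B$ on $\mathcal X^2$. The prior mean $c_0$ is known, and $\|c_0\|_{C^2}\le B$.*

The basic case is $c_0=0$. Write $\mathcal R_{\rm sim}(c_0)\le\mathcal R_{\rm pivot}(c_0)\le\mathcal R_{\rm path}(c_0)$ for the minimax expected regrets. Constants may depend on $d,\alpha,\beta,B,R$ and the length scales. Tildes hide powers of $\log T$.

We omit the growth condition of Shi et al., because under their assumptions there is no need to learn $c$. Indeed, let $x^*$ minimize $f$, and suppose that $c\ge0$, $f(x)-f(x^*)\ge\lambda c(x^*,x)$ and $c(x,y)\le\eta(c(x^*,x)+c(x^*,y))$. Then

$$\mathrm{Reg}\le(1+2\eta/\lambda)\sum_t\big(f(x_t)-f(x^*)\big)+O(1).$$

That growth condition forces $c(x^*,x^*)=0$. When holding a state has a price, as it does for a drone working against gravity and drag, the best trajectory may keep moving. The shape of $c$ then matters.

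## 3 PRELIMINARY: HOW TO CERTIFY A BLACK-BOX FUNCTION

We use three standard facts about the Matérn-$\nu$ RKHS on $[0,1]^m$. Write $k_x=k(x,\cdot)$.

**(M1)** It equals the Sobolev space $H^{\nu+m/2}$, with an equivalent norm [Wendland, 2005, Chapter 10]. Thus it embeds in the $s$-Hölder functions if $s\le1$ and $s<\nu$, and in $C^2$ if $\nu>2$. For a fixed smooth compactly supported $\varphi$, the functions $w^\nu\varphi((\cdot-x)/w)$ have uniformly bounded norm for $w\le1$.

**(M2)** For a cube $Q$ of side $w$, all $k_x$ with $x\in Q$ lie within $O(w^\nu)$ of one subspace of dimension $O(1)$. This is the dual form of the Bramble–Hilbert bound [Dupont and Scott, 1980]: polynomial interpolation of a sufficiently high fixed degree on $Q$ approximates $g$ uniformly within $O(w^\nu\|g\|_\nu)$.

**(M3)** Fixing some arguments of a function does not increase its norm, since the kernel restricts to the Matérn-$\nu$ kernel on a slice.

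Fix a *level* $\theta\in\Theta=\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$. Partition the domain into $O(\theta^{-m/\nu})$ cubes, called *cells*, on which the error in (M2) is at most $\theta/2$. A family $S$ of points in the cell of $y$ *covers* $y$ if some weights $\omega$ satisfy

$$\Big\|k_y-\sum_{s\in S}\omega_sk_s\Big\|_\nu^2+\theta^2\|\omega\|_2^2\le\theta^2.$$

Equivalently, the Gaussian process posterior variance at $y$, given $S$ and noise variance $\theta^2$, is at most $\theta^2$. At level $1$, even the empty family covers every point.

**Lemma 1.** *There is an integer $L=O(\log T)$ such that, at every level, a sequence in one cell with no term covered by its predecessors has length at most $L$.*

If $S$ covers $y$ and $|S|\le L$, then every $g$ in the RKHS satisfies

$$\Big|g(y)-\sum_s\omega_sg(s)\Big|\le\theta\|g\|_\nu,\qquad\|\omega\|_2\le1,\qquad\|\omega\|_1\le\sqrt L.\tag{1}$$

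We will need points that are covered many times by disjoint data. A *tracker of multiplicity $J$* reads a stream of points. In each cell it keeps a set of *anchors* and a waiting list, both initially empty. A point is *known* if the anchors of its cell cover it. An arriving point that is not known joins its cell's waiting list. When a list has $JL+1$ entries, the tracker does the following.

1. It scans the list $J$ times. Each scan removes every entry not covered by those already removed in that scan.
2. It makes one surviving entry an anchor. The $J$ removed sets become the *witness sets* of this anchor.
3. It clears the list.

Let $N_\theta=\tilde O(\theta^{-m/\nu})$ be $L$ times the number of cells.

**Lemma 2.** *The tracker is well defined, and known points stay known. Each cell has at most $L$ anchors, so there are at most $N_\theta$ in total. Each witness set has size at most $L$ and covers its anchor. Distinct witness sets occupy disjoint positions of the stream. If the stream is cut into blocks of length at most $\ell+1$, then $\tilde O(\theta^{-m/\nu}(J+\ell))$ entries are unknown at the start of their block.*

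*Proof.* Both lemmas are proved in Section A of the Supplementary Material. □

## 4 HOW TO LEARN THE SWITCHING COST WITH PIVOTS: PIVOT SEARCH

Learning $c$ to accuracy $\theta$ takes about $\theta^{-2d/\beta}$ observations. With pivots, they can be collected by visiting about $\theta^{-d/\beta}$ regions and changing the pivot during long visits. The learner can therefore follow each promising cycle for a long time.

We work on a grid $G\subset\mathcal X$ of size polynomial in $T$, fine enough that rounding changes $h$ by $O(1/T)$. Such a grid exists by (M1). An *edge* is a pair in $G^2$. A *cycle* is a simple directed cycle, with loops allowed. For a function $g$ on edges, $g(C)$ is its mean on the cycle $C$.

At each level $\theta$ we run two trackers on states. The *main tracker* has $(\nu,m,J)=(\alpha,d,\theta^{-2})$. The *switching tracker* has $(\nu,m,J)=(\beta,d,N_\theta)$. An edge $(x,y)$ is *resolved* at level $\theta$ if the main tracker knows $y$ and the switching tracker knows both $x$ and $y$. The width of an edge is

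$$W(e)=\sum_{\theta\in\Theta}\theta\,\mathbf 1\{e\text{ is not resolved at level }\theta\}.$$

Widths depend only on locations. They can therefore be updated while a batch is planned, as posterior variances are in Desautels et al. [2014].

**Algorithm 1** Pivot Search

**Input:** segment length $\ell$ and confidence parameter $\Lambda$. Set $\hat h_0=c_0$.

For phases $j=1,2,\dots$, stopping after $T$ moves:

1. Reset the trackers and set $M=2^j$.
2. For $i=1,\dots,M$:
   - Choose a cycle $C_i$ minimizing $\hat h_{j-1}(C)-8\Lambda W(C)$, using the current widths.
   - From a uniformly random position, follow $C_i$ for $\ell$ edges, wrapping around as needed. These $\ell+1$ states form *segment $i$*.
   - Feed the segment to the trackers, without playing it yet.
3. Concatenate the segments into a tour, in any order. Play the tour once.
4. For each level $\theta$, number the switching tracker's anchors $v_1,v_2,\dots$ and play the tour again. At each position in the $i$-th witness set of any of these anchors, use pivot $v_i$ if it exists.
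5. Set $\hat h_j(x,y)=\hat f(y)+\hat c(x,y)$.

Here $\hat c$ is $c_0$ plus the minimum-norm interpolant of the values of $c_1$ observed in the phase. To define $\hat f(y)$, take the smallest level at which the main tracker knows $y$. Estimate $f$ at each anchor by applying the weights in (1) to the first-pass observations in each witness set, and averaging the $J$ results. Combine these anchor estimates using the weights covering $y$, and clip to $[-B,B]$.

**Lemma 3.** *There is $\Lambda=O(\log T)$ such that, conditionally on the plan of a completed phase $j$, with probability at least $1-T^{-2}$ its final widths satisfy*

$$|\hat h_j(e)-h(e)|\le\Lambda\big(W(e)+1/T\big)\quad\text{for all }e\in G^2.$$

**Theorem 1.** *Let $\gamma=\max\{1/2,\ d/(2\alpha+d)\}$ and $\ell=\lceil T^{1-\gamma}\rceil$. Under Assumptions 1 and 2, Pivot Search satisfies*

$$\mathbb E\,\mathrm{Reg}=\tilde O(T^a+T^{b_\infty}).$$

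*Proof.* Lemma 3 and Theorem 1 are proved in Section B of the Supplementary Material. □

Dividing by $\mathrm{OPT}$ gives the competitive ratio.

**Corollary 1.** *If $h$ is bounded below by a positive constant, Pivot Search has expected competitive ratio $1+\tilde O(T^{a-1}+T^{b_\infty-1})$.*

Step 2 solves minimum mean cycle problems [Karp, 1978]. The running time is thus polynomial in $T$ for fixed parameters, although the grid is too large for practical use in high dimension.

## 5 HOW TO LEARN THE SWITCHING COST WITHOUT PIVOTS: CHAINED SEARCH

Under path feedback the learner must traverse the edges it wants to observe, so it needs more segments. The cost of the *joints* between segments then matters. Chained Search makes three changes to Algorithm 1.

First, Step 4 is omitted. Second, the switching tracker reads the edges of the segments, with $(\nu,m,J)=(\beta,2d,1)$. An edge $(x,y)$ is now resolved if this tracker knows it and the main tracker knows $y$.

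Third, the segments are ordered using $d$-dimensional labels. Let $\hat c$ be the estimate available at the start of the phase.

- If $\beta\le2$, set $z(x,y)=y$ and $s=\beta/2$.
- If $\beta>2$, set $z(x,y)=(K+1)y-\nabla_y\hat c(x,y)$ and $s=2$, where $K=O(1)$ bounds the operator norm of the Hessian of $\hat c$.

The second choice adapts the parametrization of Minty [1962], as used in optimal transport by McCann et al. [2012]. All labels lie in a fixed cube.

The *entry label* of a segment is the label of the cycle edge just before it. Its *exit label* is that of the cycle edge just after it. Start with each segment as a separate chain. For $i=\lfloor(\log_2M)/d\rfloor,\dots,0$, divide the label cube into $2^{id}$ dyadic cubes. While one chain's exit label and another chain's entry label lie in the same cube, concatenate those chains. At the end one chain remains, and it is the tour.

**Theorem 2.** *Let $\gamma=\max\{1/2,\ d/(2\alpha+d),\ 2d/(2d+(\beta-4)_+)\}$ and $\ell=\lceil T^{1-\gamma}\rceil$. Under Assumptions 1 and 2, Chained Search satisfies*

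$$\mathbb E\,\mathrm{Reg}=\tilde O(T^a+T^{b_4}).$$

*Proof.* See Section C of the Supplementary Material. □

## 6 LOWER BOUNDS

The two upper bounds can differ when $\beta>4$. The next theorem shows that a loss of this kind is unavoidable.

**Theorem 3.** *For all $d\ge1$ and $\alpha,\beta>0$:*

1. $\mathcal R_{\rm sim}(0)=\Omega(T^a+T^{b_\infty})$.
2. $\sup_{c_0}\mathcal R_{\rm path}(c_0)=\Omega(T^a+T^{b_4})$.
3. $\mathcal R_{\rm path}(0)=\tilde\Omega(T^a+T^{b_{12}})$.

*Proof.* See Section D of the Supplementary Material. □

We hide a small discount on one of many cost-free cycles, and make it expensive to inspect them all. In Part 2 the prior mean has a narrow well around each cycle. In a high-order RKHS such wells would be too shallow.

Part 3 instead treats a state as the registers of a program, and charges for violating the next instruction. The program makes one jump per iteration, and the discount is hidden on that jump. The other instructions check the jump's endpoints digit by digit, so that a cheap trajectory keeps repeating the same jumps. There are $N^{2d-4}$ candidate jumps, and changing cycles costs about $N^{-8}$. Inspection therefore costs about $N^{2d-12}$, however smooth $c$ is required to be.

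**Corollary 2.** *We have $\mathcal R_{\rm pivot}(0)=\tilde\Theta(T^a+T^{b_\infty})$, and the same holds for $\mathcal R_{\rm sim}(0)$ and for their suprema over $c_0$. Moreover,*

$$\sup_{c_0}\mathcal R_{\rm path}(c_0)=\tilde\Theta(T^a+T^{b_4}).$$

*For $c_0=0$ and $\alpha=\beta=\nu$, pivots save a polynomial factor if $12<\nu<d-12$. They save at most logarithmic factors if $\nu\le4$ or $\nu\ge d-4$.*

*Proof.* Combine Theorems 1–3. For the last two claims, compare $2d+(\nu-\kappa)_+$ with $\max\{2d,2\nu+d\}$. □

For example, take $c_0=0$, $d=100$ and $\nu=50$. The regret exponent is $3/4$ with pivots, and lies between $0.789$ and $0.797$ without them. If $\beta=d\to\infty$ and $\alpha/d\to\infty$, the two exponents tend to $1/2$ and $2/3$.

The lower bounds also hold for nonnegative costs satisfying the triangle inequalities of Shi et al. with $\eta=1$. The hard instances have either $c=0$ or $f=0$. In the latter case, scaling and shifting $c$ by constants puts its values in an interval $[\delta,2\delta]$, and changes regret only by the scale factor.

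## 7 CONCLUSION

The counterfactual observation used by Alternating Search gives the same minimax rate as a simulator call for every Matérn class. In general, observations along the trajectory cannot replace it. With a known $C^2$ prior mean, we determined both minimax rates up to logarithms. With zero mean we did not determine the path-feedback exponent for all parameters, since our bounds differ in the constants $4$ and $12$. Closing this gap remains open.

# SUPPLEMENTARY MATERIAL

## A PROOFS FOR SECTION 3

**Proof of Lemma 1.** We apply the projection argument of Vakili et al. [2021] within one cell, following the localization idea of Janz et al. [2020].

Let $A$ be the Gram matrix of such a sequence of length $n$. Each successive posterior variance exceeds $\theta^2$, so $\det(I+A/\theta^2)>2^n$. Orthogonal projection onto the subspace in (M2) gives $A=A_1+A_2$, with both terms positive semidefinite. Here $\operatorname{rank}A_1\le p=O(1)$, $\operatorname{tr}A_1\le n$ and $\operatorname{tr}A_2\le n\theta^2/4$. Hence

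$$n\log2\le\log\det(I+A_1/\theta^2)+\operatorname{tr}A_2/\theta^2\le p\log(1+n/\theta^2)+n/4.$$

It follows that $n=O(\log(2/\theta))$. □

**Proof of Lemma 2.** By Lemma 1, each scan removes at most $L$ entries. Those entries cover every entry that the scan leaves. Thus some entry survives all $J$ scans, and each removed set covers it. Witness sets are disjoint by construction.

The anchors of a cell do not change while its list fills. A new anchor is therefore not covered by the older ones, and Lemma 1 bounds their number by $L$. Adding anchors preserves covering.

In each cell, at most $(L+1)(JL+1)$ entries are unknown on arrival. Any other entry that is unknown at the start of its block lies in a block that creates an anchor. There are at most $N_\theta$ such blocks. □

## B PROOFS FOR SECTION 4

We treat Pivot Search and Chained Search together until the last step.

### B.1 Proof of Lemma 3

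Suppose $(x,y)$ is resolved at level $\theta$.

*The main cost.* The estimate $\hat f(y)$ uses a level $\theta'\le\theta$. Before clipping, two applications of (1) bound its bias by $B\theta'(1+\sqrt L)$. Its coefficients are fixed by the plan. Since witness sets are disjoint, their squares sum to at most $1/J=\theta'^2$. The noise term is thus $R\theta'$-subGaussian. A union bound over $G$ gives error $O(\theta\sqrt{\log T})$ with the required probability. Clipping cannot increase the error, because $|f|\le B$.

*The switching cost.* The minimum-norm interpolant is an orthogonal projection of $c_1$. Hence both $\hat c-c_0$ and $g=c-\hat c$ have norm at most $B$, and $g$ vanishes at the observed pairs.

In Pivot Search, consider two anchors $v_i$ and $v$ of the switching tracker. The function $g(v_i,\cdot)$ vanishes on the $i$-th witness set of $v$, which exists because $i\le N_\theta=J$. Applying (M3) and (1) three times gives, in turn,

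$$|g(v_i,v)|\le B\theta,\qquad|g(v_i,y)|\le B\theta(1+\sqrt L),\qquad|g(x,y)|\le B\theta(1+\sqrt L+L).$$

In Chained Search, $g$ vanishes on all witness sets of the switching tracker. Two applications of (1) give $|g(x,y)|\le B\theta(1+\sqrt L)$.

Every edge $e$ is resolved at level $1$. If $\theta$ is its smallest resolved level, then either $\theta\le1/T$ or $W(e)\ge\theta/2$. This proves the lemma for both algorithms. □

### B.2 Cycles and potentials

For a function $g$ on edges, let $\mu(g)=\min_Cg(C)$. Define

$$\Delta(C)=h(C)-\mu(h),\qquad\Delta_j(C)=\hat h_j(C)-\mu(\hat h_j).$$

The edges of any closed walk decompose into cycles. Rounding and closing an optimal trajectory therefore gives

$$\mathrm{OPT}\ge T\mu(h)-O(1).\tag{2}$$

In phase $j$, the weights $\hat h_{j-1}-\mu(\hat h_{j-1})$ have no negative cycle. Let $u(y)$ be the least weight of a walk ending at $y$, and set

$$r(x,y)=\hat h_{j-1}(x,y)-\mu(\hat h_{j-1})+u(x)-u(y).$$

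Then $r\ge0$ and $r(C)=\Delta_{j-1}(C)$. Also $r=O(1)$, because $r(x,y)+r(y,x)=O(1)$.

### B.3 Total width

Every phase that starts has $n_j:=M\ell\le2T$. Let $W_i$ be the width after $i$ segments have been planned. Apply Lemma 2 with the segments as blocks. An unknown state affects at most two edges of its segment, so

$$\sum_i\ \sum_{e\in\text{segment }i}W_{i-1}(e)=\tilde O\Big(\sum_\theta\theta\min\big\{T,\ \theta^{-d/\alpha}(\theta^{-2}+\ell)+U_\theta\big\}\Big).$$

Here $U_\theta=\theta^{-2d/\beta}+\ell\theta^{-d/\beta}$ for Pivot Search, and $U_\theta=\ell\theta^{-2d/\beta}$ for Chained Search.

For $\theta\le1$ and $A,p>0$, we have $\theta\min\{T,A\theta^{-p}\}\le A+T(A/T)^{1/p}$. The first term suffices if $p\le1$, and a weighted geometric mean gives the second if $p>1$. So the total width is at most a deterministic number $D\ge\ell$ with

$$D=\tilde O\big(T^a+\ell+T(\ell/T)^{\alpha/d}+D_c\big),\tag{3}$$

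where

$$D_c=\begin{cases}T^{b_\infty}+T(\ell/T)^{\beta/d}&\text{for Pivot Search},\\ T(\ell/T)^{\beta/(2d)}&\text{for Chained Search}.\end{cases}$$

Put $Z_j=M^{-1}\sum_iW_{i-1}(C_i)$. Given the earlier choices, each edge of segment $i$ is uniform on $C_i$. Therefore $n_j\mathbb EZ_j\le D$.

### B.4 Regret of a phase

We use an induction on relative errors of gaps, in the style of Agarwal et al. [2014]. By the choice of $C_i$ and the monotonicity of widths, every cycle $C$ satisfies

$$\Delta_{j-1}(C_i)-8\Lambda W_{i-1}(C_i)\le\Delta_{j-1}(C)-8\Lambda W_M(C).$$

Average over $i$. Taking $C$ with $\Delta_{j-1}(C)=0$ gives the first inequality below. Using $\Delta_{j-1}(C_i)\ge0$ gives the second, for every $C$:

$$\frac1M\sum_i\Delta_{j-1}(C_i)\le8\Lambda Z_j,\qquad\Lambda W_M(C)\le\frac{\Delta_{j-1}(C)}8+\Lambda Z_j.\tag{4}$$

Let $\rho_0$ be a sufficiently large constant, and set $\rho_j=\rho_{j-1}/4+2\Lambda(Z_j+1/T)$. On the event that Lemma 3 holds in all completed phases, we claim that

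$$|\Delta_j(C)-\Delta(C)|\le\Delta(C)/2+\rho_j\quad\text{for all }C.\tag{5}$$

This holds for $j=0$. If it holds for $j-1$, then Lemma 3 and (4) give

$$|\hat h_j(C)-h(C)|\le\tfrac3{16}\Delta(C)+\rho_j/2.$$

Minimizing over $C$ shows that $|\mu(\hat h_j)-\mu(h)|\le\rho_j/2$, and (5) follows. Furthermore,

$$n_j\mathbb E\rho_j\le\tfrac12n_{j-1}\mathbb E\rho_{j-1}+2\Lambda(D+2),\qquad n_0=\ell,$$

so $n_j\mathbb E\rho_j=\tilde O(D)$.

By (5), $\Delta\le2\Delta_{j-1}+2\rho_{j-1}$. Take one pass of phase $j$, possibly cut short by the horizon. It has at most $2n_j$ moves. Close it with one edge and decompose it into cycles. Since $r\ge0$, we obtain

$$\sum_{e\text{ played in the pass}}\big(h(e)-\mu(h)\big)\le2\sum_{e\in\text{tour}}r(e)+4n_j\rho_{j-1}+O(1).$$

By (4), the expected sum of $r$ inside the segments is $\ell\,\mathbb E\sum_i\Delta_{j-1}(C_i)\le8\Lambda D$. There are $O(\log^2T)$ passes in total, and failure of Lemma 3 contributes $O(1)$ in expectation. Together with (2), this gives

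$$\mathbb E\,\mathrm{Reg}=\tilde O\Big(D+\max_j\mathbb E\sum_{\text{joints }e\text{ of tour }j}r(e)\Big).\tag{6}$$

### B.5 Proof of Theorem 1

A tour has fewer than $M\le2T^\gamma$ joints. Each contributes $O(1)$, and $\gamma\le a$. Since $\gamma\ge1/2$, we have $\ell=O(\sqrt T)=O(T^a)$ and $T(\ell/T)^{\beta/d}=O(T^{b_\infty})$. Since $\gamma\ge d/(2\alpha+d)$, we have $T(\ell/T)^{\alpha/d}=O(T^a)$. Substituting into (3) and (6) proves the theorem. □

## C PROOF OF THEOREM 2

**Lemma 4.** *For edges $e=(x,y)$ and $e'=(x',y')$,*

$$r(x,y')\le r(e)+r(e')+O\big(|z(e)-z(e')|^s\big).$$

*Proof.* Put $E=\hat c(x,y')+\hat c(x',y)-\hat c(e)-\hat c(e')$. The terms involving $\hat f$ and $u$ cancel, so

$$r(x,y')+r(x',y)=r(e)+r(e')+E.$$

Since $r(x',y)\ge0$, it suffices to bound $E$ from above. Recall that $\|\hat c-c_0\|_\beta\le B$.

If $\beta\le2$, the bound follows from the $s$-Hölder continuity in (M1). If $\beta>2$, write $v=y'-y$. Taylor's theorem gives

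$$E\le\langle\nabla_y\hat c(e)-\nabla_y\hat c(e'),v\rangle+K|v|^2=\langle z(e')-z(e),v\rangle-|v|^2\le\tfrac14|z(e')-z(e)|^2.\quad\square$$

The next lemma is a dyadic matching argument. Related arguments for random matchings and delivery tours appear in Ajtai et al. [1984] and Treleaven et al. [2013].

**Lemma 5.** *The expected sum over joints of $|\text{exit label}-\text{entry label}|^s$ is $\tilde O(M^{1-s/d}+\sqrt M)$.*

*Proof.* For a dyadic cube $Q$, let $I_Q$ be the number of segments' exit labels in $Q$ minus the number of their entry labels in $Q$. Given the earlier choices, the two labels of a segment have the same distribution. Thus $I_Q$ is a sum of martingale differences. The squared differences of one segment, summed over the cubes of stage $i$, total at most $2$. By Cauchy–Schwarz,

$$\mathbb E\sum_Q|I_Q|\le\sqrt{2M\,2^{id}}.$$

A concatenation at stage $i$ or a finer stage uses an exit and an entry in the same stage-$i$ cube. After stage $i$, such a cube has no unused exits, or no unused entries, or exactly the two ends of one chain. Hence at most $\sum_Q(|I_Q|+1)$ chains remain. Since $2^{id}\le M$, their expected number is $O(\sqrt{M2^{id}})$.

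Each joint made at stage $i-1$ contributes $O(2^{-is})$. The finest stage makes at most $M$ joints, each contributing $O(M^{-s/d})$. The expected total is therefore

$$O\Big(M^{1-s/d}+\sqrt M\sum_{i\ge0:\ 2^{id}\le M}2^{i(d/2-s)}\Big),$$

which gives the stated bound. □

Apply Lemma 4 at each joint, with $e$ the edge after the first segment and $e'$ the edge before the second. Each such edge is used at most once and is uniform on its cycle. By (4), their total expected contribution is at most $16\Lambda D$. Lemma 5 and (6) now give

$$\mathbb E\,\mathrm{Reg}=\tilde O\big(D+\sqrt T+T^{\gamma(1-s/d)}\big).$$

By (3) and the choice of $\gamma$, we have $D=\tilde O(T^a+T^{b_4})$. It remains to bound the last term.

If $\beta\le4$, then $\gamma=1$ and $s\ge\beta/2$, so that term is at most $T^{b_4}$. If $\beta>4$, then $s=2$. Either $\gamma=2d/(2d+\beta-4)$, in which case $\gamma(1-2/d)=b_4$, or $\gamma\le a$. □

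## D PROOF OF THEOREM 3

For Gaussian noise and the Matérn-$\alpha$ ball on $[0,1]^d$, the minimax expected bandit regret is $\Omega(T^a)$ [Scarlett et al., 2017]. Taking $c=0$ gives this term in all three parts. For the other terms we take $f=0$. We may assume that the relevant exponent $b_\kappa$ is positive and that $T$ is large.

### D.1 Hiding a discount

The following lemma adds a travel cost to the usual hidden-bump argument [Bull, 2011]. Edges now range over $\mathcal X^2$. A walk *meets* a set if one of its edges lies in that set. Let $\varphi$ be a smooth function with values in $[0,1]$, supported in the open unit ball of the appropriate dimension, with $\varphi(0)=1$.

**Lemma 6.** *Let $g:\mathcal X^2\to[0,1]$ satisfy $\|g-c_0\|_\beta\le B/2$. Let $U_1,\dots,U_M$ be disjoint balls of radius $w\le1$, with centers $e_i$ and $M\ge4$. Suppose that:*

- *each $e_i$ lies on a closed walk of at most $P$ edges on which $g=0$;*
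- *each walk of at most $T$ edges that meets at least $M/4$ balls has $g$-cost at least $A$.*

*Then every algorithm making at most $M/4$ simulator calls has, on some admissible instance, expected regret at least*

$$\tfrac14\Big(\min\big\{A,\ \delta w^\beta\lfloor(T-1)/P\rfloor\big\}-2\Big),$$

*where $\delta>0$ is a constant.*

*Proof.* By (M1), the costs $c^{(i)}=g-\delta w^\beta\varphi((\cdot-e_i)/w)$ are admissible for a small constant $\delta$. Fix the noise and the algorithm's random bits, and run it on $g$. Let $t$ be the first time its walk has met $\lceil M/4\rceil$ balls, or $T$ if there is no such time.

At least $M/2-1\ge M/4$ balls are untouched by the walk and the calls through time $t$. For each such $i$, the run on $c^{(i)}$ agrees with this run through time $t$.

Suppose the walk has met $\lceil M/4\rceil$ balls. Then it has paid at least $A$. A competitor can follow a cost-free closed walk, move to $x_t$ at time $t$, and copy the algorithm afterwards. It pays at most $2$ through time $t$, so the regret is at least $A-2$.

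Otherwise $t=T$, and the algorithm's total cost is nonnegative. A competitor repeating the closed walk through $e_i$ pays at most $1-\delta w^\beta\lfloor(T-1)/P\rfloor$.

Regret is always nonnegative. Averaging over $i$ and over the randomness proves the lemma. □

### D.2 Proof of Part 1

Take $g=c_0=0$, $M=5T$ and $P=2$. There are $M$ disjoint balls of radius $w\asymp T^{-1/(2d)}$ in $\mathcal X^2$. No walk of $T$ edges meets $M/4$ of them, so $A$ can be arbitrarily large. Lemma 6 gives $\Omega(T^{b_\infty})$. □

### D.3 Proof of Part 2

By Part 1 we may assume $\beta>4$. For $i=(\xi,\zeta)$ with $\xi,\zeta\in\{0,\dots,N-1\}^d$, set

$$u_i=\frac{N\xi+\zeta}{3N^2},\qquad v_i=\frac23\mathbf 1+\frac{N\zeta+\xi}{3N^2}.$$

All these states are at least $1/(3N^2)$ apart. The $M=N^{2d}$ edges $e_i=(u_i,v_i)$ are at least $(N-1)/(3N^2)\ge1/(6N)$ apart. Put $w=1/(13N)$ and $\rho=w/N$, and define

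$$\varphi_i(x)=\varphi\Big(\frac{x-u_i}\rho\Big)+\varphi\Big(\frac{x-v_i}\rho\Big),\qquad g(x,y)=\delta'\rho^2\Big(1-\sum_i\varphi_i(x)\varphi_i(y)\Big).$$

The bumps have disjoint supports, so $c_0=g$ is admissible for a small constant $\delta'$. Each $e_i$ lies on a cost-free cycle of length $2$.

A run of consecutive edges, each costing less than $\delta'\rho^2$, stays in the support of one $\varphi_i$. Its edges lie within $2w$ of four points of $\mathcal X^2$, so it meets $O(1)$ of the disjoint balls. A walk with $k$ edges of cost $\delta'\rho^2$ therefore meets $O(k+1)$ balls. Thus we may take $A=\Omega(M\rho^2)=\Omega(N^{2d-4})$.

Lemma 6 with $N\asymp T^{1/(2d+\beta-4)}$ gives $\Omega(T^{b_4})$. □

### D.4 Proof of Part 3

We may assume $\beta>12$, and then $b_{12}>0$ means $d\ge7$. Put

$$m=d-2,\qquad N=2^n,\qquad\epsilon=\frac1{8mN^2},\qquad\Gamma=\Big\{0,\frac1N,\dots,\frac{N-1}N\Big\}.$$

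**Step 1: a code with a one-equation test.** Encode $(p,q)\in\Gamma^m\times\Gamma^m$ as $p+\epsilon q$. Distinct pairs have codewords at least $\epsilon/N$ apart. For vectors or scalars, define the symmetric function

$$\Phi(p,q)=\tfrac12\langle p+\epsilon q,\ q+\epsilon p\rangle.$$

The next lemma is in the spirit of the arithmetic constructions of separated point-line pairs by Hunter et al. [2026] and Pohoata [2026].

**Lemma 7.** *For $p,q,p',q'\in\Gamma^m$, let*

$$E=\langle p+\epsilon q,\ q'+\epsilon p'\rangle-\Phi(p,q)-\Phi(p',q').$$

*Then $E=0$ if $(p,q)=(p',q')$, and $|E|\ge1/(32mN^4)$ otherwise.*

*Proof.* The first claim is immediate. Expanding gives $E=E_0+\epsilon E_1+\epsilon^2E_2$, where

$$\begin{aligned}E_0&=\langle p,q'\rangle-\tfrac12\langle p,q\rangle-\tfrac12\langle p',q'\rangle,\\E_1&=-\tfrac12\big(|p-p'|^2+|q-q'|^2\big),\\E_2&=\langle q,p'\rangle-\tfrac12\langle p,q\rangle-\tfrac12\langle p',q'\rangle.\end{aligned}$$

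We have $E_0\in(2N^2)^{-1}\mathbb Z$ and $|E_1|,|E_2|\le m$. If $E_0\ne0$, then $|E|\ge1/(2N^2)-2m\epsilon=1/(4N^2)$. If $E_0=0$ and the pairs differ, then

$$|E|\ge\epsilon\Big(\frac1{2N^2}-m\epsilon\Big)\ge\frac{\epsilon}{4N^2}.\quad\square$$

**Step 2: a program.** The idea of encoding digit operations in smooth dynamics goes back at least to Moore [1990]. Our registers are $v=(x,s,\sigma)\in\mathbb R^m\times\mathbb R\times\mathbb R$. An *instruction* is a polynomial system $F(v,v')=0$ relating the old and new registers. Each register whose new value does not appear below is required to keep its old value.

The subroutine CHECK executes the following instructions for $l=1,\dots,m$.

1. $s'=0$.
2. Repeated $n$ times: $(2s'-s)(2s'-s-1)=0$.
3. $\sigma'=\sigma+\Phi(x_l-\epsilon s,\ s)$ and $s'=x_l-\epsilon s$.
4. Repeated $n$ times: $(2s-s')(2s-s'-1)=0$.
5. $s=0$ and $s'=0$.

Line 2 builds a number $q_l\in\Gamma$ from its binary digits. Lines 4 and 5 verify that $p_l=x_l-\epsilon q_l$ belongs to $\Gamma$, by removing its digits. So CHECK can be executed exactly if and only if $x$ is a codeword $p+\epsilon q$. It then adds $\Phi(p,q)$ to $\sigma$.

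The instruction JUMP is $\sigma'=\sigma-\langle x,x'\rangle$, with no other constraint on $x'$. One *iteration* of the program is

$$[\sigma'=0];\quad\text{CHECK};\quad\text{JUMP};\quad\text{CHECK};\quad[\sigma=0,\ \sigma'=0].$$

It consists of $P=O(\log N)$ instructions $F_0,\dots,F_{P-1}$, indexed cyclically. Their degrees and coefficients are bounded independently of $N$.

For each $(p,q)$, an exact iteration leads from $(p+\epsilon q,0,0)$ to $(q+\epsilon p,0,0)$. Two such iterations form a closed execution of length $2P$. Its registers stay in $[-K,K]^d$, where $K=2m$.

**Step 3: approximate executions.** Let $\tau=\delta_1/(PN^4)$, with $\delta_1$ a small constant. Consider an execution in $[-2K,2K]^d$ in which every instruction satisfies $|F_i(v,v')|\le\tau$.

If $|t(t-1)|\le\tau$, then $t$ is within $2\tau$ of $\{0,1\}$. Each repetition of line 2 therefore halves the previous error and adds at most $\tau$. Just before line 3, $s$ is thus within $2\tau$ of some $q_l\in\Gamma$. Reading lines 4 and 5 backwards shows in the same way that, just after line 3, $s$ is within $2\tau$ of some $p_l\in\Gamma$.

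Registers that should be unchanged drift by at most $P\tau$ during an iteration, and $\Phi$ is Lipschitz on bounded sets. Each complete CHECK consequently identifies a pair $(p,q)$ such that $x=p+\epsilon q+O(P\tau)$ throughout, and $\sigma$ increases by $\Phi(p,q)+O(P\tau)$.

Suppose the two CHECKs of a complete iteration identify $(p,q)$ and $(q',p')$. The last instruction forces $E=O(P\tau)$ in Lemma 7. For small $\delta_1$, this implies $(p',q')=(p,q)$. The first CHECK of the next iteration must then identify $(q,p)$, because codewords are $\epsilon/N$ apart. Hence **consecutive complete iterations alternate between $(p,q)$ and $(q,p)$.**

**Step 4: a smooth cost.** Choose disjoint closed cubes $Q_0,\dots,Q_{P-1}\subset\mathcal X$ of side $1/(2P)$, with similarities $\iota_i:[-2K,2K]^d\to Q_i$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-K,K]^d$ and supported inside $(-2K,2K)^d$. Define

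$$g_0(\iota_iv,\ \iota_{i+1}v')=1-\chi(v)\chi(v')\exp\big(-|F_i(v,v')|^2\big),$$

and set $g_0=1$ elsewhere. This function is smooth. For $r=\lceil\beta+d\rceil$, its derivatives of order at most $r$ are $O(P^r)$. By (M1), $g=\delta_2P^{-r}g_0$ has values in $[0,1]$ and satisfies $\|g\|_\beta\le B/2$ for a small constant $\delta_2$. The closed executions of Step 2 become cost-free closed walks.

Call an edge *accurate* if it has the form $(\iota_iv,\iota_{i+1}v')$ with $|F_i(v,v')|\le\tau$. Every other edge has $g_0\ge1-e^{-\tau^2}\ge\tau^2/2$.

**Step 5: counting inspections.** Let $e_{p,q}$ be the JUMP edge of the exact iteration starting from $(p,q)$. There are $M=N^{2m}$ such edges. In register coordinates their $x$-components are $(p+\epsilon q,\ q+\epsilon p)$, and these are at least $(1-\epsilon)/N$ apart.

Place a ball of radius $w=1/(64KPN)$ around each $e_{p,q}$. In register coordinates this radius is $1/(8N)$. The balls are therefore disjoint, and they lie in the product of the two cubes belonging to JUMP.

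A run of consecutive accurate edges is an approximate execution, and only its JUMP edges can meet the balls. By Step 3, its complete iterations meet only the balls around $e_{p,q}$ and $e_{q,p}$, for one pair $(p,q)$. Its incomplete first and last iterations meet at most two more. So a walk with $k$ inaccurate edges meets at most $4(k+1)+k$ balls.

Lemma 6 now applies with $c_0=0$, closed walks of length $2P$, and

$$A=\Omega(MP^{-r}\tau^2)=\tilde\Omega(N^{2m-8})=\tilde\Omega(N^{2d-12}).$$

It gives expected regret at least $\tilde\Omega\big(\min\{N^{2d-12},\ TN^{-\beta}\}\big)-O(1)$. Taking $N$ to be a power of two with $N\asymp T^{1/(2d+\beta-12)}$ yields $\tilde\Omega(T^{b_{12}})$. □
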